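\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gr}{Gr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ht}{\mathsf{H}}
\newcommand{\Tt}{\mathsf{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Any convergence factor is possible for NLFEAST\\
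on generic nonlinear eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
NLFEAST computes the eigenvalues of a holomorphic $n\times n$ matrix-valued
function $T$ inside a contour by alternating an $N$-node quadrature filter with
Rayleigh--Ritz extraction. We ask whether its speed is determined by the
eigenvalue problem and the quadrature rule, as it is for linear problems.
Replacing $T$ by $QT$, with $Q$ constant and unitary, preserves the eigenpairs,
their condition numbers, and the filter. For $m<n$ simple wanted eigenvalues
with independent eigenvectors, we determine the local convergence factor
exactly and show that $Q$ acts on the error as a feedback law. For every fixed
rule and a generic $T$, and already for a generic quadratic $T$, the factor
takes every value in $[0,\infty)$ as $Q$ varies. Thus the same filter can yield
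superlinear convergence or instability. If $m\le(N-1)(n-m)+3$, then for a
generic holomorphic $T$ the number of test spaces with factor zero equals the
degree of the Grassmannian of $m$-planes in $\C^n$. For a random $Q$, and for a
minimal residual extraction, we bound the factor explicitly, without reference
to the gaps or condition numbers of the wanted eigenpairs.
\end{abstract}

\noindent\textbf{Keywords:} Nonlinear eigenvalue problems, contour integral,
NLFEAST, convergence factor, pole placement

\noindent\textbf{AMS subject classifications (2020):} 65H17, 65F15, 93B55, 14M15

\section{Introduction}

We consider the nonlinear eigenvalue problem (NEP) \cite{GT}
\[
T(\lambda)u=0,\qquad u\in\C^n\setminus\{0\},\qquad\lambda\in\cD,
\]
where $\cD\subset\C$ is the interior of a Jordan curve and the $n\times n$
matrix-valued function $T$ is holomorphic in a neighborhood of $\overline{\cD}$.

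Contour integral methods access $T^{-1}$ through linear systems at $N$
quadrature nodes on $\partial\cD$. In the methods of Beyn \cite{Beyn} and of
Asakura et al.\ \cite{AST}, the quadrature error limits the final accuracy.
NLFEAST \cite{GMP} avoids this limit by combining FEAST \cite{Polizzi} with
residual inverse iteration \cite{Neumaier}. Its convergence theory, described
as open in \cite{BP}, was recently developed by Kressner, Liu, Roman, Shao, and
Shao \cite{KLRSS}. For simple eigenvalues with independent eigenvectors, and
under an assumption on the extraction step, they prove local convergence with a
factor of at most $c\,\gamma_N$. Here $\gamma_N$ bounds the quadrature error and
$c$ is an unspecified constant that depends on $T$. They remark that $c$ may
involve eigenvalue and eigenvector condition numbers.

For linear problems much more is known. FEAST is a subspace iteration with a
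rational filter $r$, and its convergence factor is the largest ratio
$|r(\mu)/r(\lambda)|$ between an unwanted eigenvalue $\mu$ and a wanted
eigenvalue $\lambda$ \cite{TP}. This suggests the question studied here:
\begin{quote}
\emph{Is the convergence factor of NLFEAST determined by the eigenvalue problem
and the filter? If not, which factors can occur?}
\end{quote}
To make it precise, we recombine the equations, replacing $T$ by $QT$ for a
constant unitary matrix $Q$. This is about the mildest reformulation available.
The eigenvalues, right eigenvectors, normwise condition numbers, and singular
values of $T(\xi)$ are unchanged. So is the filter of NLFEAST, which involves
only the products $T(\xi)^{-1}T(\rho)$, and so is $\gamma_N$. For a linear
problem, the subspace iterates are unchanged as well. As an illustration of the
nonlinear case, let $\cD$ be the unit disk and
\begin{equation}\label{eq:example}
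T(\xi)=\begin{bmatrix}\xi(\mu-\xi)&0\\ \xi^2&1\end{bmatrix},\qquad
Q=\begin{bmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{bmatrix},\qquad \mu>1.
\end{equation}
With the trapezoidal rule, the linear theory would predict the factor
$1/(\mu^N-1)$. The true factor for $QT$ is $|\tan\phi|/(\mu^N-1)$; see
Section~\ref{sec:examples}.

We show that such behavior is typical in every dimension. Suppose that $\cD$
contains $m<n$ eigenvalues, all simple, with independent eigenvectors, and that
$r$ does not vanish at them. The linearization of NLFEAST at the wanted
eigenspace has $m(n-m)$ eigenvalues, which we call \emph{multipliers}. The
matrix $Q$ affects them only through an $m$-dimensional test space, and such a
space also has $m(n-m)$ degrees of freedom. Our main results say that all of
these degrees of freedom are effective.
\begin{itemize}
\item Fix any quadrature rule and any multipliers different from $1$. For a
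generic matrix polynomial of any degree $d\ge2$, and for a generic holomorphic
$T$, some $Q$ produces these multipliers. Moreover, for one and the same
generic $T$, every convergence factor in $[0,\infty)$ occurs
(Theorem~\ref{thm:main}).
\item If $m\le(N-1)(n-m)+3$, and $T$ is a generic holomorphic function or a
generic polynomial of degree at least $m+N$, then the number of test spaces
producing these multipliers is exactly the degree of a Grassmannian
(Theorem~\ref{thm:count}).
\item For every $T$ satisfying the assumptions above, the factor is either
independent of $Q$ or unbounded. It satisfies an explicit bound with high
probability for a random $Q$, and deterministically for a minimal residual
extraction (Section~\ref{sec:bounds}).
\end{itemize}
In particular, condition numbers and quadrature error alone cannot bound the
constant $c$ of \cite{KLRSS}, and the linear convergence proved there can be
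turned into superlinear convergence without touching the nodes.

The closest earlier work concerns residual inverse iteration, which is the case
$m=N=1$. Jarlebring and Michiels \cite{JM} give a formula for its convergence
factor and study how it depends on the vector used in the eigenvalue update;
see \cite{EK} for Hermitian problems. Theorem~\ref{thm:lin} extends this type of
formula to NLFEAST. We claim no novelty for the observation that this vector
matters, or that it can be tuned in a two-dimensional example. The accuracy of
a single nonlinear Rayleigh--Ritz step is analyzed in \cite{JZ,JL}, and random
test spaces for such a step are analyzed in \cite{Shao}. Our question is in the
spirit of \cite{GPS}, except that there a matrix is built to fit a convergence
curve, whereas here the problem is given. The use of Grassmannians to count
feedback laws is due to Brockett and Byrnes \cite{BB}; see also \cite{KRW}, and
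\cite{GB} for simultaneous pole placement. Their genericity theorems do not
directly cover our systems, which are tied together by $T$ and the rule. Indeed,
the count can fail outside the stated range (Remark~\ref{rem:sharp}).

Section~\ref{sec:prelim} recalls NLFEAST and introduces a deflated resolvent.
Section~\ref{sec:conv} contains the formula for the convergence factor, the two
main theorems, and the bounds. Section~\ref{sec:examples} gives examples in
closed form. A dimension estimate is deferred to Appendix~\ref{app}.

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$
for the Frobenius norm, $A^\dagger$ for the pseudoinverse, and $e_i$ for the
$i$th unit vector. The largest principal angle between subspaces is
$\angle(\cdot,\cdot)$, and $\log^+x=\max\{\log x,0\}$. Throughout, $p=n-m$, and
$\Gr(p,n)$ is the Grassmannian of $p$-dimensional subspaces of $\C^n$.
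Dimensions of varieties are complex. Constants in $\order(\cdot)$ may depend on
$T$, $Q$, and the rule.

\section{NLFEAST and the deflated resolvent}\label{sec:prelim}

A \emph{rule} consists of $N\ge1$ distinct nodes $\xi_j\in\partial\cD$ and
nonzero weights $\omega_j$. We do not require it to be accurate. It defines
\[
r(\rho)=\sum_{j=1}^N\frac{\omega_j}{\xi_j-\rho},\qquad
\ell_j(\rho)=\frac{\omega_j}{(\xi_j-\rho)\,r(\rho)},
\]
and the filter
\begin{equation}\label{eq:filter}
F(\rho)=\sum_{j=1}^N\frac{\omega_j}{\xi_j-\rho}\bigl(I-T(\xi_j)^{-1}T(\rho)\bigr)
=r(\rho)\Bigl(I-\sum_{j=1}^N\ell_j(\rho)T(\xi_j)^{-1}T(\rho)\Bigr).
\end{equation}
The $\ell_j$ are barycentric interpolation weights; see \cite{AKT} for this link
between quadrature and interpolation. Partial fractions give
\begin{equation}\label{eq:pf}
\frac1{\lambda-a}-\sum_{j=1}^N\frac{\ell_j(\lambda)}{\xi_j-a}
=\frac{r(a)}{r(\lambda)}\,\frac1{\lambda-a}.
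\end{equation}
Algorithm~\ref{alg} states NLFEAST for $QT$. Note that $Q$ appears only in the
extraction.

\begin{algorithm}[htbp]
\caption{NLFEAST \cite{GMP} applied to $QT$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE An $m$-dimensional subspace $\cX^{(0)}\subset\C^n$.
\FOR{$k=0,1,\dots$}
\STATE Among the pairs $(\rho,x)\in\cD\times\cX^{(k)}$ with $x\neq0$ and
$QT(\rho)x\perp\cX^{(k)}$, select the $m$ Ritz pairs $(\rho_i,x_i)$ with the
smallest residuals $\norm{T(\rho)x}/\norm{x}$.
\STATE Set $\cX^{(k+1)}=\operatorname{span}\{F(\rho_1)x_1,\dots,F(\rho_m)x_m\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following assumption is in force throughout.

\begin{assumption}\label{asp}
The function $T$ is invertible on $\partial\cD$ and has exactly $m$ eigenvalues
$\lambda_1,\dots,\lambda_m$ in $\cD$, where $1\le m<n$. They are simple zeros of
$\det T$, their eigenvectors $u_1,\dots,u_m$ are linearly independent, and
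$r(\lambda_i)\ne0$.
\end{assumption}

Let $U=[u_1,\dots,u_m]$, $\cU=\range(U)$, and
$\Lambda=\diag(\lambda_1,\dots,\lambda_m)$. Let $V\in\C^{n\times p}$ be an
orthonormal basis of $\cU^\perp$. We divide out the wanted eigenvalues by setting
\[
B(\xi)=T(\xi)U(\xi I-\Lambda)^{-1},\qquad
\widetilde T(\xi)=[B(\xi),\,T(\xi)V].
\]

\begin{lemma}\label{lem:G}
The function $\widetilde T$ is holomorphic and invertible on $\overline{\cD}$.
The deflated resolvent $G=[0,I_p]\,\widetilde T^{-1}$ satisfies there
\[
G(\xi)T(\xi)=V^\Ht,\qquad \ker G(\xi)=\range B(\xi),\qquad
\norm{G(\xi)^\dagger}\le\norm{T(\xi)}.
\]
\end{lemma}

\begin{proof}
The columns $T(\xi)u_i/(\xi-\lambda_i)$ of $B$ have removable singularities. From
\begin{equation}\label{eq:factor}
T(\xi)[U,V]=\widetilde T(\xi)\diag(\xi I-\Lambda,I_p)
\end{equation}
we see that $\det\widetilde T$ has no zeros in $\overline{\cD}$. By definition,
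$GB=0$ and $GTV=I_p$. Hence $GT[U,V]=[0,I_p]=V^\Ht[U,V]$, and the first two claims
follow. The third holds because $G^\dagger$ has minimal norm among the right
inverses of $G$, and $TV$ is one of them.
\end{proof}

The local behavior of NLFEAST will depend only on the $p\times n$ matrices
\begin{equation}\label{eq:data}
G_i=G(\lambda_i),\qquad L_i=\sum_{j=1}^N\ell_j(\lambda_i)G(\xi_j),\qquad
i=1,\dots,m,
\end{equation}
which we call the \emph{data} of $T$. We write $E_i=G_i-L_i$ for the
interpolation error of $G$ at $\lambda_i$.

\section{Convergence factors of NLFEAST}\label{sec:conv}

\subsection{An exact formula}

At $\cX=\cU$, the extraction tests residuals against $Q^\Ht\cU$. Equivalently, it
confines them to
\[
\cZ=\range(Z),\qquad Z=Q^\Ht V.
\]
Every $\cZ\in\Gr(p,n)$ arises from some unitary $Q$. We call $Q$, $\cZ$, and the
test space $\cZ^\perp$ \emph{admissible} if all $G_iZ$ are invertible. In that
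case we set
\begin{equation}\label{eq:J}
J_i=I-L_iZ(G_iZ)^{-1}=E_iZ(G_iZ)^{-1}\in\C^{p\times p}.
\end{equation}
These matrices do not depend on the basis of $\cZ$. Their eigenvalues are the
\emph{multipliers}, and the largest modulus of a multiplier is the
\emph{convergence factor} $\theta=\theta(Q)$.

We parametrize the subspaces near $\cU$ as $\range(U+V\Delta)$ with
$\Delta\in\C^{p\times m}$. Then $\norm{\Delta}$ is comparable to the angle with $\cU$.

\begin{theorem}\label{thm:lin}
Let $Q$ be admissible. Near $\cU$, one step of Algorithm~\ref{alg} is a smooth map
$\Delta\mapsto\Phi(\Delta)$ with
\[
\Phi(\Delta)e_i=J_i\Delta e_i+\order(\norm{\Delta}^2),\qquad i=1,\dots,m.
\]
Writing $\epsilon_k=\angle(\cX^{(k)},\cU)$, we have the following.
\begin{enumerate}
\item[(a)] If $\theta<1$, the iteration converges locally to $\cU$, and the
supremum of $\limsup_k\epsilon_k^{1/k}$ over all nearby starting subspaces equals
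$\theta$.
\item[(b)] If $\theta=0$, then $\epsilon_{k+p}=\order(\epsilon_k^2)$.
\item[(c)] If $\theta>1$, then $\cU$ is an unstable fixed point.
\end{enumerate}
The same holds for Petrov--Galerkin extraction with the fixed test space
$\cZ^\perp$.
\end{theorem}

\begin{proof}
Let $Y(\Delta)=Q^\Ht(U+V\Delta)$, and let $Z(\Delta)$ be a smooth basis of
$\range(Y(\Delta))^\perp$ with $Z(0)=Z$. For a fixed test space, take both constant.
At $\Delta=0$ the compressed NEP is $Y(0)^\Ht B(\xi)(\xi I-\Lambda)$. By
Lemma~\ref{lem:G}, the matrix $Y(0)^\Ht B(\lambda_i)$ is invertible exactly when
$\cZ\cap\ker G_i=\{0\}$, that is, when $G_iZ$ is invertible. Thus
$(\lambda_i,e_i)$ is a simple eigenpair of the compressed NEP. The implicit
function theorem yields smooth Ritz pairs
\[
\rho_i=\lambda_i+\order(\norm\Delta),\qquad
x_i=(U+V\Delta)\bigl(e_i+\order(\norm\Delta)\bigr).
\]
All other Ritz values in $\cD$ stay away from $\lambda_1,\dots,\lambda_m$, so their
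residuals are bounded from below. Hence Algorithm~\ref{alg} selects the pairs
$(\rho_i,x_i)$.

Write $T(\rho_i)x_i=Z(\Delta)c_i$. Multiplying by $G(\rho_i)$ gives
\[
G(\rho_i)Z(\Delta)c_i=V^\Ht x_i=\Delta e_i+\order(\norm\Delta^2),
\]
and therefore
\begin{equation}\label{eq:res}
T(\rho_i)x_i=Z(G_iZ)^{-1}\Delta e_i+\order(\norm\Delta^2).
\end{equation}
Let $\widehat x_i=F(\rho_i)x_i/r(\rho_i)$. By \eqref{eq:filter} and \eqref{eq:res}, we
have $\widehat x_i=u_i+\order(\norm\Delta)$ and
\[
V^\Ht\widehat x_i=V^\Ht x_i-\sum_j\ell_j(\rho_i)G(\xi_j)T(\rho_i)x_i
=J_i\Delta e_i+\order(\norm\Delta^2).
\]
Thus $[\widehat x_1,\dots,\widehat x_m]=U\widehat A+V\widehat\Delta$ with
$\widehat A=I+\order(\norm\Delta)$, and $\Phi(\Delta)=\widehat\Delta\widehat A^{-1}$
has the stated expansion.

The derivative of $\Phi$ at its fixed point $0$ has spectral radius $\theta$.
Claim (a) is then Ostrowski's theorem together with the linear convergence
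theorem \cite[10.1.3, 10.1.4]{OR}, and (c) is the principle of linearized
instability \cite[Thm.~5.1.5]{Henry}. Claim (b) follows from $J_i^p=0$.
\end{proof}

The proof shows that every admissible $Q$ satisfies the extraction assumption
of \cite{KLRSS}: the Ritz pairs are as accurate as the subspace, up to a constant.

\subsection{Prescribing the multipliers}

Fix $\cD$, the rule, $m$, and $n$. For $d<\infty$, let $\cT_d$ be the open set of
matrix polynomials of degree at most $d$ that satisfy Assumption~\ref{asp}. Let
$\cT_\infty$ be the set of all $T$ that satisfy it, with the maximum norm on
$\overline{\cD}$. A property holds for \emph{generic} $T\in\cT_d$ if it holds on an
open dense subset whose complement, for $d<\infty$, has measure zero.

A \emph{target} is a tuple $q=(q_1,\dots,q_m)$ of monic polynomials of degree $p$
with $q_i(1)\ne0$. We seek admissible $\cZ$ with
\begin{equation}\label{eq:goal}
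\det(tI-J_i)=q_i(t),\qquad i=1,\dots,m.
\end{equation}

\subsubsection{Equations on the Grassmannian}

Regard the data $(G_i,L_i)_{i=1}^m$ as an arbitrary point of
$\cM=(\C^{p\times n})^{2m}$. Clearing denominators in \eqref{eq:goal} gives
\begin{equation}\label{eq:plucker}
\det\bigl(sG_iZ+L_iZ\bigr)-q_i(s+1)\det(G_iZ)=0\quad\text{for all }s,
\qquad i=1,\dots,m.
\end{equation}
The left-hand side has degree less than $p$ in $s$. By the Cauchy--Binet formula,
its coefficients are linear forms in the Pl\"ucker coordinates of $\cZ$. Hence
\eqref{eq:plucker} consists of $mp$ linear equations on the projective variety
$\Gr(p,n)$, which has dimension $mp$.

Call a solution of \eqref{eq:plucker} \emph{regular} if it is admissible and the
Jacobian of the $mp$ equations is nonsingular there. Equivalently, it solves
\eqref{eq:goal}, and the map
\[
\pi\colon\cZ\longmapsto\bigl(\text{coefficients of }\det(tI-J_i)\bigr)_{i=1}^m\in\C^{mp}
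\]
is locally biholomorphic there. Let $\cM_\exists$ be the set of data with at least
one regular solution, and $\cM_\forall$ the set of data all of whose solutions are
regular.

\begin{lemma}\label{lem:open}
The sets $\cM_\exists$ and $\cM_\forall$ are Zariski open.
\end{lemma}

\begin{proof}
The set $\cM_\exists$ is constructible by Chevalley's theorem, and it is open in the
Euclidean topology by the implicit function theorem. A constructible set with
this property is Zariski open. The nonregular solutions form a Zariski closed
subset of $\cM\times\Gr(p,n)$. Its projection, which is the complement of
$\cM_\forall$, is closed because $\Gr(p,n)$ is projective.
\end{proof}

\subsubsection{From one example to generic problems}

Let $\cP_d$ be the vector space of pairs $(\Lambda,\widetilde T)$, where $\Lambda$ is
diagonal and $\widetilde T$ is an $n\times n$ matrix polynomial whose first $m$
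columns have degree at most $d-1$ and whose other columns have degree at most $d$.
With $G=[0,I_p]\widetilde T^{-1}$, the data \eqref{eq:data} are rational functions
on $\cP_d$. We do not require here that the $\lambda_i$ lie in $\cD$.

\begin{lemma}\label{lem:transfer}
Let $\cM'$ be $\cM_\exists$ or $\cM_\forall$. If the data of one point of $\cP_d$ lie in
$\cM'$, then so do the data of a generic $T\in\cT_d$. If this is the case for all
large $d$, then it also holds for a generic $T\in\cT_\infty$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:open}, the points of $\cP_d$ with data in $\cM'$ form a nonempty
Zariski open set, which is dense. Fix $T_*\in\cT_d$, a labeling of its eigenvalues,
and its matrices $U_*$, $V_*$. On a small ball around $T_*$, the eigenpairs can be
chosen holomorphically in the coefficients of $T$. Using $V_*$ in place of $V$ in
\eqref{eq:factor} multiplies all data from the left by one invertible matrix. This
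does not affect membership in $\cM'$, and it makes the data holomorphic on the ball.
Hence the $T$ with data outside $\cM'$ form an analytic subset of the ball.

This subset is proper. To see it, move $(\Lambda_*,\widetilde T_*)$ slightly into the
dense set above, and define $T$ by \eqref{eq:factor} with $[U,V]=[U_*,V_*]$. A proper
analytic subset is closed and has measure zero. Countably many balls cover $\cT_d$,
and there are finitely many labelings, so the first claim follows.

On $\cT_\infty$, the data depend continuously on $T$, which gives openness. Density
follows from Runge's theorem and the first claim.
\end{proof}

\subsubsection{Every convergence factor occurs}

We can now state the first main result.

\begin{theorem}\label{thm:main}
Fix any rule, and let $1\le m<n$ and $2\le d\le\infty$.
\begin{enumerate}
\item[(a)] Let $q$ be a target. For generic $T\in\cT_d$, there is an admissible
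unitary $Q$ such that $J_i$ has characteristic polynomial $q_i$ for all $i$.
\item[(b)] For generic $T\in\cT_d$,
\[
\{\theta(Q): Q\text{ unitary and admissible}\}=[0,\infty).
\]
\end{enumerate}
\end{theorem}

For $d<\infty$ the exceptional set has measure zero, so almost every $T$ has these
properties for countably many rules at once. An example is the family of all
trapezoidal rules on a circle. The condition $d\ge2$ is necessary, as
Section~\ref{sec:examples} shows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:transfer}, part (a) follows if for every finite $d\ge2$ we find one
point of $\cP_d$ with data in $\cM_\exists$. We first treat a single node at the
origin, and then shrink that example towards $\xi_1$.

Let $S_k$ be the $k\times k$ lower shift matrix, and put
\[
\widetilde T_0(\xi)=
\begin{bmatrix}I_m-\xi S_m^\Tt&0\\-\xi e_1e_1^\Tt&I_p-\xi S_p\end{bmatrix}.
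\]
With $v(\xi)=[\xi,\xi^2,\dots,\xi^m]^\Tt$, we have
\[
G^0(\xi):=[0,I_p]\widetilde T_0(\xi)^{-1}=(I-\xi S_p)^{-1}[\,e_1v(\xi)^\Tt,\ I_p\,].
\]
Choose distinct nonzero $\nu_1,\dots,\nu_m$, and consider the data $G_i=G^0(\nu_i)$ and
$L_i=G^0(0)=[0,I_p]$. In the chart $Z=\left[\begin{smallmatrix}K\\I\end{smallmatrix}\right]$
with $K\in\C^{m\times p}$, we get $L_iZ=I$ and
\[
G_iZ=H_i+H_ie_1k_i^\Tt,\qquad H_i=(I-\nu_iS_p)^{-1},\qquad k_i^\Tt=v(\nu_i)^\Tt K.
\]
The linear map $K\mapsto(k_1,\dots,k_m)$ is bijective, since the vectors $v(\nu_i)$
form a scaled Vandermonde matrix. The $m$ problems are therefore decoupled.

The vector $e_1$ is cyclic for $S_p$, and $S_p$ is a polynomial in $H_i$. Hence $H_ie_1$
is cyclic for $H_i$, so $k^\Tt(zI-H_i)^{-1}H_ie_1\equiv0$ only for $k=0$. It follows that
\[
k_i\longmapsto\det(zI-G_iZ)=\det(zI-H_i)\bigl(1-k_i^\Tt(zI-H_i)^{-1}H_ie_1\bigr)
\]
is an affine bijection onto the monic polynomials of degree $p$. Choose $k_i$ so that
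$G_iZ$ has the eigenvalues $1/(1-t)$, where $t$ runs through the roots of $q_i$. Then
$J_i=I-(G_iZ)^{-1}$ has characteristic polynomial $q_i$. The passage from the
characteristic polynomial of an invertible $G_iZ$ to that of $J_i$ is biholomorphic,
so this solution is regular. Thus these data lie in $\cM_\exists$.

Since $d\ge2$, the polynomial $\widetilde T_0$ obeys the degree bounds of $\cP_d$.
Perturb it within these bounds to a polynomial $\widetilde T_1$ for which
$\widetilde T_1(\xi)\diag(\xi^{1-d}I_m,\xi^{-d}I_p)$ has an invertible limit as
$\xi\to\infty$. Then $G^1=[0,I_p]\widetilde T_1^{-1}$ is bounded near infinity. For a
small perturbation, the data $(G^1(\nu_i),G^1(0))_i$ still lie in $\cM_\exists$. Now
consider the point of $\cP_d$ given by
\[
\lambda_i=\xi_1+h\nu_i,\qquad \widetilde T(\xi)=\widetilde T_1\bigl((\xi-\xi_1)/h\bigr).
\]
It satisfies $G_i=G^1(\nu_i)$ and $G(\xi_1)=G^1(0)$. As $h\to0$, we have
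$\ell_1(\lambda_i)\to1$, while for $j\ge2$ the weight $\ell_j(\lambda_i)$ tends to zero
and $G(\xi_j)$ stays bounded. Hence $L_i\to G^1(0)$, and the data lie in $\cM_\exists$
for small $h\neq0$. This proves (a).

For (b), apply this argument to $q_i(t)=t^p$. A generic $T$ then has a regular
solution with $\theta=0$. As $\pi$ is locally biholomorphic there, its image contains
a Euclidean open set. Being constructible, the image contains a nonempty Zariski
open subset of $\C^{mp}$. For any $\tau>0$, the tuples of monic polynomials all of
whose roots have modulus $\tau$ are Zariski dense, because the torus
$\{|t|=\tau\}^{mp}$ is Zariski dense in the space of roots. One of these tuples is
therefore attained, and it has $\theta=\tau$.
\end{proof}

\subsubsection{The number of test spaces}

The second main result counts the solutions. Its hypothesis on $m$ holds whenever
$m\le(1-1/N)n$, and in particular whenever $N\ge2$ and $m\le n/2$.

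\begin{theorem}\label{thm:count}
Fix any rule and any target $q$. Suppose that $m\le(N-1)p+3$ and $m+N\le d\le\infty$.
For generic $T\in\cT_d$, the number of admissible test spaces satisfying
\eqref{eq:goal} is exactly
\begin{equation}\label{eq:degree}
\deg\Gr(p,n)=(mp)!\,\prod_{k=0}^{m-1}\frac{k!}{(p+k)!}.
\end{equation}
In particular, exactly this many admissible test spaces have $\theta=0$.
\end{theorem}

\begin{proof}
For data in $\cM_\forall$, the $mp$ hyperplanes \eqref{eq:plucker} meet $\Gr(p,n)$
transversally, and only at admissible points. By B\'ezout's theorem, the number of
these points is the degree of the Grassmannian, which is given by \eqref{eq:degree};
see \cite[Ex.~14.7.11]{Fulton}. By Lemma~\ref{lem:transfer}, it remains to find one
point of $\cP_d$ with data in $\cM_\forall$, for every finite $d\ge m+N$.

Fix distinct $\lambda_i\in\cD$ with $r(\lambda_i)\ne0$. Since $d-1\ge m+N-1$, the values
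of $\widetilde T$ at the $m+N$ points $\lambda_i$, $\xi_j$ can be prescribed by
interpolation. Hence $G_1,\dots,G_m$ and $G(\xi_1),\dots,G(\xi_N)$ can be any matrices of
full row rank. We treat them as free parameters and show that almost every choice
gives data in $\cM_\forall$.

For fixed $Z$, put $X_i=G_iZ$ and
\[
P(z)=\sum_{j=1}^N\omega_j\,G(\xi_j)Z\prod_{l\ne j}(\xi_l-z).
\]
The linear map from the parameters to $(X_1,\dots,X_m,P)$ is onto all tuples of $m$
matrices and one matrix polynomial of degree at most $N-1$, all of size $p\times p$.
Moreover, $L_iZ=\alpha_iP(\lambda_i)$ with fixed scalars $\alpha_i\ne0$.

Call a solution of \eqref{eq:plucker} \emph{bad} if some $X_i$ is singular, or if all
$X_i$ are invertible and some $J_i$ is derogatory. By Proposition~\ref{prop:codim} in the
appendix, the parameters for which a given $\cZ$ is a bad solution have codimension at
least $mp+1$. Since $\Gr(p,n)$ has dimension $mp$, almost every parameter has no bad
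solution.

At a solution that is not bad, \eqref{eq:plucker} with $s=0$ shows that every $L_iZ$ is
invertible. Consider the open set of pairs (parameter, $\cZ$) on which all $X_i$ and
$L_iZ$ are invertible and all $J_i$ are nonderogatory. There, varying $G_i$ alone moves
$J_i$ in an arbitrary direction and leaves the other $J_k$ fixed. The map from a matrix
to its characteristic polynomial is a submersion at a nonderogatory matrix, as one sees
from its companion form. Thus $\pi$ is a submersion jointly in the parameter and $\cZ$.
By the parametric transversality theorem, for almost every parameter all solutions in
this open set are regular. This completes the proof.
\end{proof}

\begin{remark}\label{rem:sharp}
For $N=1$ and $p\ge2$, the restriction $m\le3$ cannot be relaxed. In this case all $L_i$
equal one matrix $L$. The subspaces for which $LZ$ has corank at least $2$ form a
subvariety of codimension $4$. On it, each $\det(sG_iZ+LZ)$ is divisible by $s^2$. If
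$m\ge4$, the remaining $m(p-1)\le mp-4$ coefficients have a common zero, which is an
inadmissible solution of \eqref{eq:plucker}. The solution set has at most
$\deg\Gr(p,n)$ irreducible components \cite[Ex.~12.3.1]{Fulton}, so fewer than that many
admissible solutions are isolated.
\end{remark}

\subsection{Random recombination and minimal residual extraction}\label{sec:bounds}

We now return to an arbitrary $T$ satisfying Assumption~\ref{asp}. Let
\[
\Sigma_i=(G_iG_i^\Ht)^{1/2},\qquad \widehat G_i=\Sigma_i^{-1}G_i,\qquad
\widehat E_i=\Sigma_i^{-1}E_i,
\]
and let $W_i$ be an orthonormal basis of $\ker G_i$. Then $[\widehat G_i^\Ht,W_i]$ is
unitary. With $A_i=\widehat E_i\widehat G_i^\Ht$ and $C_i=\widehat E_iW_i$, formula
\eqref{eq:J} becomes
\begin{equation}\label{eq:feedback}
\Sigma_i^{-1}J_i\Sigma_i=\widehat E_iZ(\widehat G_iZ)^{-1}=A_i+C_iK_i,\qquad
K_i=W_i^\Ht Z(\widehat G_iZ)^{-1}.
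\end{equation}
This is a linear system under state feedback, and the extraction supplies the gain
$K_i$. Put
\[
\eta=\max_i\norm{\widehat E_i},\qquad \beta^2=\sum_{i=1}^m\norm{C_i}_F^2.
\]
Since $C_i$ has $m$ columns, and by Lemma~\ref{lem:G}, we have
\begin{equation}\label{eq:eta}
\beta\le m\eta,\qquad \eta\le\max_i\norm{T(\lambda_i)}\,\norm{E_i}.
\end{equation}

The next theorem describes a uniformly random $Q$. It applies equally to a complex
Gaussian test matrix as in \cite{Shao}, provided that this matrix is drawn once and
kept fixed. The proof uses a standard technique for zeros of random polynomials;
compare \cite{EdK}.

\begin{theorem}\label{thm:random}
Let $Q$ be Haar distributed. Then $Q$ is almost surely admissible, and for every
$\tau>\eta$,
\begin{equation}\label{eq:jensen}
\frac{\beta^2}{2(\tau+2\eta)^2}\le
\mathbb E\sum_{t}\log^+\frac{|t|}{\tau}\le\frac{\beta^2}{2(\tau-\eta)^2},
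\end{equation}
where $t$ runs through the $mp$ multipliers. Moreover:
\begin{enumerate}
\item[(a)] If $\beta=0$, the multipliers do not depend on $Q$. If $\beta>0$, then
$\theta(Q)$ exceeds any given number with positive probability.
\item[(b)] For $0<\delta<1$, with probability at least $1-\delta$,
\[
\theta(Q)\le\sqrt{\mathrm e}\,\bigl(1+m/\sqrt\delta\bigr)\,\eta.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The subspace $\cZ$ is uniformly distributed, so we may take $Z$ to be a standard complex
Gaussian matrix. Each $G_iZ$ is then almost surely invertible. If $H\in\C^{p\times n}$
has full row rank, $HZ$ is distributed as $(HH^\Ht)^{1/2}\Omega$ with a $p\times p$
Gaussian matrix $\Omega$, and $\log|\det\Omega|$ is integrable. For $|z|=\tau$, we apply
this to the numerator and denominator of
\[
\det(zI-J_i)=\det\bigl((z\widehat G_i-\widehat E_i)Z\bigr)\big/\det(\widehat G_iZ).
\]
This gives
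\begin{align*}
\mathbb E\log|\det(zI-J_i)|
&=\tfrac12\log\det\bigl((zI-A_i)(zI-A_i)^\Ht+C_iC_i^\Ht\bigr)\\
&=\log|\det(zI-A_i)|+\tfrac12\sum_k\log\bigl(1+\sigma_k(z)^2\bigr),
\end{align*}
where $\sigma_k(z)$ are the singular values of $(zI-A_i)^{-1}C_i$.

Now average over $|z|=\tau$. Fubini's theorem applies, because the absolute moments are
bounded on this circle. By Jensen's formula, the left-hand side becomes
$p\log\tau+\mathbb E\sum_t\log^+(|t|/\tau)$, with $t$ running through the eigenvalues of
$J_i$. The first term on the right becomes $p\log\tau$, since $\norm{A_i}\le\eta<\tau$.
If $s_k\le\eta$ are the singular values of $C_i$, then
$s_k/(\tau+\eta)\le\sigma_k(z)\le s_k/(\tau-\eta)$. Using $x/(1+x)\le\log(1+x)\le x$, we
obtain
\[
\frac{s_k^2}{(\tau+2\eta)^2}\le\log\bigl(1+\sigma_k(z)^2\bigr)\le\frac{s_k^2}{(\tau-\eta)^2}.
\]
Summing over $k$ and $i$ proves \eqref{eq:jensen}.

Claim (a) follows from \eqref{eq:feedback} and the lower bound in \eqref{eq:jensen}. For
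(b), we may assume $\eta>0$. If $\theta>\sqrt{\mathrm e}\,\tau$, the sum in
\eqref{eq:jensen} exceeds $1/2$. By Markov's inequality, this has probability at most
$\beta^2/(\tau-\eta)^2$. Take $\tau=(1+m/\sqrt\delta)\eta$ and use \eqref{eq:eta}.
\end{proof}

The dependence on $Q$ disappears if the extraction minimizes the residual over both
$\rho$ and $x$. This extends the refined extraction of \cite{JZ}, which minimizes over
$x$ only. It amounts to switching off the feedback in \eqref{eq:feedback}.

\begin{proposition}\label{prop:minres}
In Algorithm~\ref{alg}, let $(\rho_i,x_i)$ instead be the local minimizer of
$\norm{T(\rho)x}/\norm x$ over $\cD\times\cX^{(k)}$ near $(\lambda_i,u_i)$. For
$\cX^{(k)}$ near $\cU$, this pair exists and is unique up to the scaling of $x_i$.
Theorem~\ref{thm:lin} then holds with $J_i=E_iG_i^\dagger$, and $\theta\le\eta$.
\end{proposition}

\begin{proof}
Write $x=(U+V\Delta)(e_i+a)$ with $e_i^\Tt a=0$. The vector $b=(\rho I-\Lambda)(e_i+a)$ is
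a holomorphic local coordinate for $(\rho,a)$ near $(\lambda_i,0)$, and
\[
T(\rho)x=B(\lambda_i)b+T(\lambda_i)V\Delta e_i+\order(\norm b^2+\norm\Delta^2).
\]
Since $B(\lambda_i)$ has full column rank, $\norm{T(\rho)x}^2/\norm x^2$ has a
nondegenerate minimum at $b=0$ when $\Delta=0$. The implicit function theorem gives a
smooth minimizer $b(\Delta)$, whose linear part minimizes
$\norm{B(\lambda_i)b+T(\lambda_i)V\Delta e_i}$. By Lemma~\ref{lem:G}, the orthogonal
projector onto $\range(B(\lambda_i))^\perp$ is $G_i^\dagger G_i$, and
$G_iT(\lambda_i)V=I$. Hence
\[
T(\rho_i)x_i=G_i^\dagger\Delta e_i+\order(\norm\Delta^2).
\]
This replaces \eqref{eq:res}, and the rest of that proof is unchanged. Finally,
$\Sigma_i^{-1}J_i\Sigma_i=A_i$ has norm at most $\eta$.
\end{proof}

For the standard rule on a circle, these bounds become fully explicit.

\begin{corollary}\label{cor:circle}
Let $\cD$ be the unit disk, let $\xi_j$ be the $N$th roots of unity, and let
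$\omega_j=\xi_j/N$. Suppose that, for some $R>1$, the function $T$ is holomorphic in a
neighborhood of $\{|\xi|\le R\}$ and invertible for $1\le|\xi|\le R$. Then
\[
\eta\le\eta_N:=\frac{2R\,\kappa}{(R-1)(R^N-1)},\qquad
\kappa=\max_{|\xi|=R}\norm{T(\xi)}\cdot\max_{|\xi|=R}\norm{T(\xi)^{-1}}.
\]
Thus NLFEAST with minimal residual extraction converges locally if $\eta_N<1$.
Algorithm~\ref{alg} with a Haar distributed $Q$ converges locally with probability at
least $1-\delta$ if $\sqrt{\mathrm e}\,(1+m/\sqrt\delta)\,\eta_N<1$.
\end{corollary}

\begin{proof}
Here $r(z)=1/(1-z^N)$, and $G$ is holomorphic on $|\xi|\le R$. Cauchy's formula and
\eqref{eq:pf} give
\[
E_i=\frac1{2\pi\mathrm i}\oint_{|a|=R}\frac{r(a)}{r(\lambda_i)}\,
\frac{G(a)}{a-\lambda_i}\,\mathrm da.
\]
On this circle, $|r(a)/r(\lambda_i)|\le2/(R^N-1)$, $|a-\lambda_i|\ge R-1$, and
$\norm{G(a)}\le\norm{T(a)^{-1}}$. Now use \eqref{eq:eta}, and bound $\norm{T(\lambda_i)}$
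by the maximum principle.
\end{proof}

The gaps and condition numbers of the wanted eigenpairs do not appear in $\eta_N$. They
may still affect the size of the region of convergence, which we do not estimate.

\section{Examples}\label{sec:examples}

The following examples are exact calculations.

\subsection{Linear problems}

For a pencil $T(\xi)=\xi M-A$, the function $B(\xi)=MU$ is constant. Hence $\ker G(\xi)$ is
constant, $C_i=0$, and $\beta=0$. More generally, $\beta=0$ whenever all $T(\xi)$ map $\cU$
into one fixed $m$-dimensional subspace. For $M=I$, we have
$G(\xi)=(\xi I-V^\Ht AV)^{-1}V^\Ht$, and \eqref{eq:pf} yields
\[
J_i=r(V^\Ht AV)/r(\lambda_i).
\]
The multipliers are the ratios $r(\mu)/r(\lambda_i)$ known from FEAST, for every
admissible $Q$.

\subsection{A quadratic problem of size two}

For \eqref{eq:example}, we have $\lambda_1=0$, $U=e_1$, $V=e_2$, and
$G(\xi)=[-\xi/(\mu-\xi),\,1]$. The rule of Corollary~\ref{cor:circle} gives
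$\ell_j(0)=1/N$, so
\[
G_1=[0,\,1],\qquad E_1=[1/(\mu^N-1),\,0].
\]
With $Z=[-\sin\phi,\cos\phi]^\Tt$, we obtain $J_1=-\tan\phi/(\mu^N-1)$.

At $\phi=0$ the convergence is quadratic for every $N$. This includes the case $\mu^N<2$,
in which the filter favors the unwanted eigenvalue. For $|\tan\phi|>\mu^N-1$ the eigenspace
is unstable. For a Haar distributed $Q$, the quotient of the two entries of $Z$ exceeds $x$
in modulus with probability $1/(1+x^2)$. Instability therefore has probability exactly
$1/(1+(\mu^N-1)^2)$.

\subsection{Counts}

For $m=1$, Theorem~\ref{thm:count} says that a generic holomorphic $T$ has exactly one test
vector, up to scaling, with $\theta=0$. This holds for every $N$, including $N=1$. For $m=2$
and $n=3,4,5,6,\dots$, the counts are the Catalan numbers $1,2,5,14,\dots$. For
$(m,n)=(3,6)$ the count is $42$, and for $(m,n)=(4,8)$ with $N\ge2$ it is $24024$.

\section{Concluding remarks}

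For a generic nonlinear problem with simple wanted eigenvalues and independent
eigenvectors, the filter of NLFEAST places no restriction on the convergence factor: the
extraction alone can give it any value. Bounds in terms of unitarily invariant quantities
become possible after a random recombination of the equations, or with minimal residual
extraction.

All our convergence statements are local. The superlinear test spaces depend on the unknown
eigenspace, so Theorems~\ref{thm:main} and~\ref{thm:count} do not by themselves give a faster
solver. For polynomials of degree $2\le d<m+N$ we have proved existence but not the count.
Finally, $Q$ need not preserve Hermitian structure, and it would be interesting to know
which factors occur among structure-preserving formulations.

\appendix
\section{A dimension estimate}\label{app}

We use two published facts.
\begin{enumerate}
\item[(F1)] A singular matrix pencil has a polynomial null vector whose coefficient vectors
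are linearly independent; any null vector of minimal degree will do
\cite[Ch.~XII, \S3]{Gantmacher}.
\item[(F2)] Among $p\times p$ matrix polynomials of degree at most $g$, those of normal rank
at most $p-c$ have codimension $c(gp+c)$, for $1\le c\le p$. For $g\ge1$ and $c<p$ this is
\cite[Thms.~3.2 and 4.1]{DD}. The case $g=0$ is classical, and the case $c=p$ is trivial.
\end{enumerate}

\begin{proposition}\label{prop:codim}
Let $\lambda_1,\dots,\lambda_m$ be distinct, let $\alpha_i\ne0$, let $q$ be a target, and let
$g\ge0$ satisfy $m\le gp+3$. Consider tuples $(X_1,\dots,X_m,P)$ of $p\times p$ matrices $X_i$
and a $p\times p$ matrix polynomial $P$ of degree at most $g$. Put $Y_i=\alpha_iP(\lambda_i)$.
The tuples that satisfy
\begin{equation}\label{eq:app}
\det(sX_i+Y_i)\equiv q_i(s+1)\det X_i,\qquad i=1,\dots,m,
\end{equation}
and for which some $X_i$ is singular or some $I-Y_iX_i^{-1}$ is derogatory, have codimension at
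least $mp+1$.
\end{proposition}

\begin{proof}
Setting $s=0$ and using $q_i(1)\ne0$, we see that $X_i$ is singular exactly when $Y_i$ is. Let
$c_i=\dim\ker Y_i$. We first fix $P$ and count the conditions on each $X_i$.

If $c_i=0$, then $X_i\mapsto I-Y_iX_i^{-1}$ is an open embedding of the invertible matrices.
The matrices with characteristic polynomial $q_i$ form finitely many similarity classes. The
codimension of a class is the dimension of the commutant, which is $p$ in the nonderogatory
case and larger otherwise. This proves the claim on the set where all $c_i=0$.

If $c_i\ge1$, then \eqref{eq:app} says that the pencil $sX_i+Y_i$ is singular. By (F1), there
are independent vectors $v_0,\dots,v_k$ with
\[
Y_iv_0=0,\qquad X_iv_l=-Y_iv_{l+1}\quad(0\le l\le k),\qquad v_{k+1}=0.
\]
Up to a common scalar, these vectors have $c_i+kp-1$ degrees of freedom. Each choice imposes
$(k+1)p$ independent affine conditions on $X_i$. Hence $X_i$ lies in a set of codimension at
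least $p-c_i+1$.

It therefore suffices to show that the polynomials $P$ with given coranks
$(c_1,\dots,c_m)\ne0$ have codimension at least
\begin{equation}\label{eq:need}
1+\sum_{i:\,c_i\ge1}(c_i-1).
\end{equation}
We distinguish two cases according to the normal rank $p-c$ of $P$.

Suppose that $c=0$, and let $\mathcal K_i=\ker P(\lambda_i)$. We claim that the $p\sum_ic_i$
linear conditions $\widetilde P(\lambda_i)\mathcal K_i=0$ on a polynomial $\widetilde P$ of
degree at most $g$ are independent. Otherwise there would be vectors $w_i\in\mathcal K_i$, not
all zero, with $\sum_i\lambda_i^kw_i=0$ for $k=0,\dots,g$. Then $w(z)=\sum_iw_i/(z-\lambda_i)$
is $\order(|z|^{-g-2})$ at infinity. The function $Pw$ is entire and tends to zero, so $Pw=0$.
As $P$ is regular, $w=0$, a contradiction. The subspaces $\mathcal K_i$ have
$\sum_ic_i(p-c_i)$ degrees of freedom. Thus the codimension is at least $\sum_ic_i^2$, which is
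at least \eqref{eq:need}.

Suppose that $c\ge1$. Then all $c_i\ge c$. A nonzero minor of $P$ of size $p-c$ has degree at
most $g(p-c)$ and vanishes to order at least $c_i-c$ at $\lambda_i$. Hence
$\sum_i(c_i-c)\le g(p-c)$, an inequality that is trivial when $c=p$. So \eqref{eq:need} is at
most $1+m(c-1)+g(p-c)$. By (F2), the codimension exceeds this number by at least
\[
c(gp+c)-1-m(c-1)-g(p-c)=(c-1)(gp-m)+c^2+gc-1.
\]
Since $gp-m\ge-3$, the right-hand side is at least $(c-1)(c-2)+gc\ge0$.
\end{proof}

\end{document}
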